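\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\et}{\varepsilon_{\mathrm{tot}}}

\begin{document}
\title{Near-Optimal Quantum Certification of Waiting Time Tails\\ in $GI/GI/1$ Queues with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of certifying that the stationary waiting time of a $GI/GI/1$ queue satisfies $P(W\ge d)\le p$. Inter-arrival times lie in $[0,a]$, service times lie in $[0,b]$, the stability slack is at least $\Delta$, and both distributions are given by finite-precision black-box samplers. Srikant's regenerative quantum algorithm with horizon $M$ uses $O(M+\log(1/p))$ qubits and $\tO(M^2/p)$ gates. Known mean estimators improve its dependence on $p$ to $p^{-1/2}$.

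We replace this by $p^{-\gamma}$, where $\gamma$ is explicit, is less than $1/2$ whenever $d>b$, and equals $1/(\lfloor d/b\rfloor+2)$ for $d\ge2b$. With $N=(d+a+b)/\Delta$, a tail probability between $p$ and $1/2$ can be estimated to relative error $\eps$ with $\tO(\sqrt N\,p^{-\gamma}/\eps)$ quantum queries, or with the square of this number of classical samples. Both bounds are optimal up to logarithmic factors when $b\le a$, the time grid is suitably refined, and $p$, $\Delta/b$ and $d\Delta/(ab\log(1/p))$ are below absolute constants. A second implementation certifies the tail bound with logarithmically many qubits beyond those of the samplers, $\tO(Mp^{-\gamma})$ gates and sampler calls, and $\tO(M^2)$ classical operations.
\end{abstract}

\section{Introduction}

Reliability requirements for networks often take the form of a tail bound: the probability $p_d$ that a job waits $d$ time units or longer must not exceed a very small target $p$. Checking such a bound by running the queue and counting violations takes on the order of $1/p$ observations. Quantum Amplitude Estimation (QAE) \cite{BHMT} suggests that $p^{-1/2}$ should be enough.

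Srikant \cite{Srikant} showed how to apply QAE to queues in steady state. His main theorem \cite[Theorem 3]{Srikant} concerns a $GI/GI/1$ queue with inter-arrival times $A\in[0,a]$, service times $S\in[0,b]$ and slack $\Delta=E[A]-E[S]$. It cuts off a regeneration cycle after $M=\tO((a+b)^2/\Delta^2)$ arrivals and estimates the mean number of violations per cycle to additive accuracy $p/100$. This takes $O(M+\log(1/p))$ qubits and $\tO(M^2/p)$ gates. A variance-sensitive estimator \cite{BHMT,KO} lowers the gate count to $\mathrm{poly}(M)\,p^{-1/2}$. That is the rate discussed in \cite{Srikant}, and it is the best earlier black-box bound known to us.

In this paper we show that $p^{-1/2}$ can be beaten as soon as $d>b$, and we find the exact exponent. Define
\begin{equation}\label{eq:gamma}
N:=\frac{d+a+b}{\Delta},\qquad
\gamma:=\begin{cases}
1/2, & d\le b,\\[2pt]
\dfrac{i}{2(i+1)}\ \text{ with } i=\Bigl\lceil \dfrac{b}{d-b}\Bigr\rceil, & b<d<2b,\\[8pt]
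\dfrac{1}{\lfloor d/b\rfloor+2}, & d\ge 2b.
\end{cases}
\end{equation}
For example, if $d=7b$ and $p=10^{-9}$, then $p^{-\gamma}=10$, whereas $p^{-1/2}\approx3\cdot10^4$. Under the same boundedness assumption as in \cite{Srikant}, we obtain three results.
\begin{itemize}
\item \textit{Fewer qubits and gates.} Certification at the resolution used in \cite{Srikant} needs only logarithmically many qubits beyond those of the samplers. It takes $\tO(Mp^{-\gamma})$ gates and sampler calls, and $\tO(M^2)$ classical operations (Corollary~\ref{cor:cert}).
\item \textit{Fewer queries.} If $p\le p_d\le1/2$, relative error $\eps$ can be reached with $\tO(\sqrt N\,p^{-\gamma}/\eps)$ quantum calls to the samplers, or with $\tO(Np^{-2\gamma}/\eps^2)$ classical calls (Theorem~\ref{thm:main}). For $d\ge3b$, even the classical exponent is below $1/2$.
\item \textit{Matching lower bounds.} Both query bounds are optimal up to logarithmic factors, jointly in all parameters (Theorem~\ref{thm:lower}). Here we assume that $b\le a$, that the time grid is suitably refined, and that $p$, $\Delta/b$ and $d\Delta/(ab\log(1/p))$ are below absolute constants.
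\end{itemize}

The small qubit count and the optimal query count come from two different implementations of one algorithm. The algorithm estimates $p_d$ itself and does not estimate the per-cycle numerator used in \cite{Srikant}. The lower bounds concern black-box samplers and do not apply to distributions given in closed form.

\subsection{The Challenge: Rare Delays vs.\ Rare Inputs}

When $d$ is several times $b$, a long wait is built from several services, each of which can be far more likely than the wait itself. We therefore use the quantum computer to learn the law of a single increment $S-A$, and we compute the tail classically.

The difficulty is to decide how well this law must be known. One might guess that the rarest relevant inputs have probability $p^{b/d}$, since about $d/b$ long services are needed. For $d>2b$ this guess is too optimistic. If the common service times fall just short of $b$, one service of length $b$ can do the work of two of them, so much rarer inputs matter. We prove that, for every input law, a single increment can multiply the tail probability by at most $4p_d^{-2\gamma}$. An entropy argument then shows that learning errors accumulate like the square root of the time horizon.

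\subsection{Related Work}

\textit{Quantum Mean Estimation.}
Kothari and O'Donnell \cite{KO} give an optimal estimator for a scalar mean. Vector means are treated by van Apeldoorn \cite{vA} and by Cornelissen, Hamoudi and Jerbi \cite{CHJ}. We use \cite{BHMT,CHJ} as subroutines, and our lower bounds reduce to the counting bound of Nayak and Wu \cite{NW}. Recent work covers rare-event sampling \cite{Guo} and Feynman--Kac functionals \cite{Neuman}. A general-purpose mean estimator that treats a whole trajectory as one sample needs order $p^{-1/2}$ calls for an event of probability $p$. Our gain comes from the independence of the increments within a trajectory.

\textit{Estimating Queueing Tails from Data.}
Inserting estimated input laws into the waiting time distribution is a classical idea; see Pitts \cite{Pitts} for its asymptotic theory. Glynn and Torres show that counting violations needs an observation period exponential in the threshold \cite{GT96}, and they argue that a polynomial period suffices in parametric models \cite{GT97}. Huang, Lam and Liu \cite{HLL} study how much input data is needed for rare events of i.i.d.\ sums, and find that light tails need much less than heavy tails. Our bounds are non-asymptotic and hold uniformly over bounded input laws.

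\textit{Techniques.}
Inequality \eqref{eq:nwu} below is the known ``new worse than used'' property of geometric sums \cite{Brown}. Our entropy step adapts the proof of Chang's inequality by Impagliazzo, Moore and Russell \cite{IMR}. The classical stage is a randomized variant of the rounded dynamic programs in \cite{SVV,LS}.

\subsection{Organization of the Paper}

Section~\ref{sec:upper} describes the algorithm, bounds its error and proves the main result. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists open problems. Two subroutines are analyzed in the appendices.

\section{Tail Estimation from the Increment Distribution}\label{sec:upper}

We measure time in units of the machine precision, so all times are integers and $a,b,d$ are positive integers. The queue is specified by two samplers $\mathcal T_A$ and $\mathcal T_S$, which map independent uniform seeds in $\{0,1\}^\ell$ to $A$ and $S$. A \emph{query} is one use of the unitary $|U\rangle|y\rangle\mapsto|U\rangle|y\oplus\mathcal T(U)\rangle$ for either sampler. We suppose that a query takes at most $Q_0\ge\ell$ qubits and $C_0\ge\ell$ gates.

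\begin{assumption}\label{ass}
We know $a$, $b$ and $\Delta>0$ such that $0\le A\le a$, $0\le S\le b$ and $E[A]-E[S]\ge\Delta$.
\end{assumption}

For a law $H$ on the integers in $[-a,b]$, let $V_t=X_1+\dots+X_t$ be the random walk with increment law $H$. Put
\[
\bar H(x):=P_H(X\ge x),\qquad \psi_H(y):=P_H\Bigl(\sup_{t\ge0}V_t\ge y\Bigr).
\]
Let $F$ be the law of $S-A$. Lindley's recursion gives $p_d:=P(W\ge d)=\psi_F(d)$ \cite{Asmussen}.

Fix $p,\eps\in(0,1/4]$ and a failure probability $\alpha\in(0,1/2)$. Write $[y]:=\min\{\max\{y,p\},1/2\}$. We want an estimate $\hat p\in[p,1/2]$ with
\begin{equation}\label{eq:goal}
\bigl|\log\hat p-\log[p_d]\bigr|\le\eps .
\end{equation}
This is a relative-error guarantee for $p\le p_d\le1/2$. Outside that range it places $\hat p$ near the appropriate endpoint, which is what certification requires. We use the notation
\[
L:=\log\frac1p,\quad \Lambda:=\log\frac{N}{\eps p},\quad q:=p^{2\gamma},\quad D:=d+a+b,\quad w:=\lceil\log_2(a+b+2)\rceil .
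\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tO(\cdot)$ hides polynomials in $\Lambda$, $w$ and $\log(1/\alpha)$. Classical work is counted in real arithmetic operations, including elementary functions.

\subsection{The Algorithm and Its Quantum Implementation}

For a small absolute constant $c\in(0,1/2]$, set
\[
T:=\lceil100N\Lambda\rceil,\qquad \lambda:=\frac1{8D},\qquad \kappa:=\frac{c\,\eps}{\sqrt N\Lambda^2},\qquad \eta:=\kappa\sqrt q .
\]
For $u\in[0,1]$, write $u_*:=\min\{u,1-u\}$ and define
\[
\omega(u):=\kappa u_*+\eta\sqrt{u_*+\eta^2},\qquad \Phi(u):=\int_0^u\frac{dv}{\omega(v)} .
\]
We will see that $\omega(u)$ is the error we can tolerate in a tail probability $u$ of the increment. The function $\omega$ is $1$-Lipschitz, so $|\log\omega(u)-\log\omega(v)|\le|\Phi(u)-\Phi(v)|$. These two facts give, respectively,
\begin{align}
|u-v|\le\omega(u)/10\ &\Longrightarrow\ |\Phi(u)-\Phi(v)|\le1/9,\label{eq:F1}\\
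|\Phi(u)-\Phi(v)|\le1\ &\Longrightarrow\ |u-v|\le e\,\omega(z)\ \text{ for all $z$ between $u$ and $v$}.\label{eq:F2}
\end{align}
Also, since $q\ge p$,
\begin{equation}\label{eq:K}
\Phi(1)\le2\int_0^q\frac{dv}{\eta\sqrt v}+2\int_q^1\frac{dv}{\kappa v}\le\frac{4+2L}{\kappa},
\qquad\text{so}\qquad K:=4w\Phi(1)=\tO(\sqrt N/\eps).
\end{equation}
Call an estimate $f(x)\in[0,1]$ of $u=\bar F(x)$ \emph{accurate} if $|f(x)-u|\le\frac{\eta}{10}\sqrt{u_*+\eta^2}$. Finally, define
\[
\rho(H):=E_H[e^{\lambda X}],\qquad \rho_0:=1-\frac1{50N},\qquad \varphi(H):=P_H\Bigl(\max_{t\le T}V_t\ge d\Bigr).
\]

\begin{algorithm}[h]
\caption{\textsc{EstimateTail}}\label{alg}
\begin{algorithmic}[1]
\State Set $f(-a)=1$ and $f(b+1)=0$, and start with the single interval $[-a,b+1]$.
\While{some interval $[x_0,x_1]$ has $x_1-x_0\ge2$ and $\Phi(f(x_0))-\Phi(f(x_1))>1/2$}
\State Split it at $x=\lfloor(x_0+x_1)/2\rfloor$ and request an estimate $f(x)$ of $\bar F(x)$.
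\State If more than $K$ estimates have been requested, abort and return $p$.
\EndWhile
\State Define a law $G$ by $\bar G(x)=\min\{f(x'): x'\le x \text{ is an interval endpoint}\}$.
\State If $\rho(G)>\rho_0$, \Return $1/2$.
\State Otherwise approximate $\varphi(G)$ by $\hat\varphi$ using Lemma~\ref{lem:dp}, and \Return $[\hat\varphi]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bisect}
If all requested estimates are accurate, then Algorithm~\ref{alg} does not abort, $G$ has at most $K+1$ atoms, and
\begin{equation}\label{eq:close}
|\Phi(\bar G(x))-\Phi(\bar F(x))|\le1\qquad\text{for all }x .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:F1}, every $\Phi(f(x))$ is within $1/9$ of $\Phi(\bar F(x))$. So $\Phi\circ\bar F$ decreases by more than $1/2-2/9>1/4$ across each interval that is split. There are thus at most $4\Phi(1)$ splits at each of at most $w$ depths, which gives the first two claims.

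Since $\bar F$ is nonincreasing, $\Phi(\bar G(x))\ge\Phi(\bar F(x))-1/9$. For the other direction, let $x_0\le x<x_1$, where $[x_0,x_1]$ is a final interval. Then $\bar G(x)\le f(x_0)$, which settles the case $x=x_0$. Otherwise $x_1-x_0\ge2$, so
$\Phi(f(x_0))\le\Phi(f(x_1))+1/2\le\Phi(\bar F(x))+1/9+1/2$.
\end{proof}

\subsubsection{Cost of the subroutines}

The samplers are used only to obtain the values $f(x)$. We rely on two published results.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item \cite[Theorem 12]{BHMT} Let a Boolean function of a uniform seed have mean $u$. With $O(t)$ evaluations and reflections, and a phase register of $O(\log t)$ qubits, QAE returns an estimate within $2\pi\sqrt{u(1-u)}/t+\pi^2/t^2$ of $u$ with probability at least $8/\pi^2$.
\item \cite[Theorem 3.4]{CHJ} Let $Z\in\mathbb R^n$ be a function of the seed with covariance matrix $\Sigma$, let $\delta\in(0,1)$, and let $t\ge\log(n/\delta)$. With probability at least $1-\delta$, a quantum algorithm estimates all coordinates of $E[Z]$ within $\sqrt{\operatorname{Tr}\Sigma}\,\log(n/\delta)/t$. It uses $t$ evaluations of $Z$, up to polylogarithmic factors.
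\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:tails}
Let $\delta\in(0,1/2)$. Each of the following succeeds with probability at least $1-\delta$.
\begin{enumerate}
\item One accurate estimate can be obtained with $O(Q_0+w+\Lambda)$ qubits and $O(\eta^{-1}(C_0+w)\log(1/\delta))$ gates.
\item Accurate estimates for all $x$ can be obtained with $\eta^{-1}\mathrm{poly}(w,\Lambda,\log(1/\delta))$ queries.
\item Accurate estimates for all $x$ can be obtained from $O(\eta^{-2}(w+\log(1/\delta)))$ classical samples.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, apply Theorem~\ref{thm:tools}(1) to $1\{S-A\ge x\}$, with $t$ the least power of two above $100/\eta$, and take the median of $O(\log(1/\delta))$ runs. Each iteration uses $O(1)$ queries, $O(w)$ gates for subtraction and comparison, and $O(\ell)$ gates for the reflection. Moreover $\log t=O(\Lambda)$. Part 2 is proved in Appendix~\ref{app:batch}. Part 3 follows from Bernstein's inequality and a union bound over at most $2^w$ values of $x$.
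\end{proof}

\begin{lemma}\label{lem:dp}
Given $G$ with at most $K+1$ atoms, a classical randomized algorithm using $\tO(N^2/\eps^2)$ operations returns $\hat\varphi$ such that $|\log[\hat\varphi]-\log[\varphi(G)]|\le\eps/2$ with probability at least $1-\alpha/2$.
\end{lemma}

The proof is in Appendix~\ref{app:dp}.

\subsection{Quantifying the Effect of One Long Service}

One increment brings the walk at most $b$ closer to the threshold. The next theorem bounds the resulting gain, and it is the source of the exponent $\gamma$.

\begin{theorem}\label{thm:ratio}
Every law $H$ on the integers in $[-a,b]$ satisfies
\[
\psi_H(d-b)\le4\,\psi_H(d)^{1-2\gamma}.
\]
\end{theorem}

\begin{proof}
Write $\psi=\psi_H$. For $y,z\ge0$, the strong Markov property gives
\begin{align}
\psi(y+z)&\ge\psi(y)\psi(z),\label{eq:nwu}\\
\psi(2b+z)&\le\psi(b)\psi(z).\label{eq:sub}
\end{align}
In \eqref{eq:sub} we used that the walk is below $2b$ when it first reaches $[b,\infty)$.

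If $d\le b$, the claim reads $1\le4$. If $b<d<2b$ and $i$ is as in \eqref{eq:gamma}, then $(i+1)(d-b)\ge d$. So \eqref{eq:nwu} gives $\psi(d)\ge\psi(d-b)^{i+1}$, which suffices because $1-2\gamma=1/(i+1)$. Assume from now on that $d\ge2b$.

\textit{Step 1: Splitting a path into three pieces.} We show that
\begin{equation}\label{eq:three}
\psi(2b)\le13\,\psi(b)^{3/2}.
\end{equation}
Let $v=\psi(b)$. We may assume $0<v<1$, so that $\psi(y)\to0$ by \eqref{eq:sub}. Let $\sigma$ be the first time with $V_\sigma\ge b$. On $\{\sigma<\infty\}$, put
\[
Y_1=\max_{0\le t<\sigma}V_t,\qquad Y_2=V_\sigma-Y_1,\qquad Y_3=\sup_{t\ge\sigma}V_t-V_\sigma .
\]
These are nonnegative, and $Y_1<b$, $Y_2\le b$, $Y_1+Y_2\ge b$. If the walk reaches $2b$, then $Y_1+Y_2+Y_3\ge2b$, and so every two of the $Y_k$ sum to at least $b$. By \eqref{eq:nwu}, every two of the numbers $U_k:=\psi(Y_k)$ then have product at most $v$.

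Fix integers $y_1,y_2,y_3\ge0$. On $\{\sigma<\infty,\,Y_1\ge y_1,\,Y_2\ge y_2\}$, the walk first reaches $[y_1,\infty)$ before time $\sigma$, at a height at most $Y_1$. It later rises by at least $y_2$ above that height. This event therefore has probability at most $\psi(y_1)\psi(y_2)$. By the strong Markov property at $\sigma$, requiring also $Y_3\ge y_3$ multiplies its probability by $\psi(y_3)$. Choosing $y_k\ge0$ minimal with $\psi(y_k)\le u_k$, we obtain
\[
P(\sigma<\infty,\ U_1\le u_1,\ U_2\le u_2,\ U_3\le u_3)\le u_1u_2u_3\qquad\text{for all }u_1,u_2,u_3>0 .
\]
Suppose the walk reaches $2b$. Either all $U_k\le\sqrt v$, or the largest lies in $(2^{r-1}\sqrt v,2^r\sqrt v]$ for some $r\ge1$ and the other two are at most $2^{1-r}\sqrt v$. Hence
\[
\psi(2b)\le v^{3/2}+3\sum_{r\ge1}2^r4^{1-r}v^{3/2}=13\,v^{3/2}.
\]

\textit{Step 2: General thresholds.} For every integer $j\ge2$ we have $\psi((j-1)b)\le13\,\psi(b)^{j/2}$. This is trivial for $j=2$, it is \eqref{eq:three} for $j=3$, and \eqref{eq:sub} takes us from $j$ to $j+2$. Let $j=\lfloor d/b\rfloor$, so that $d-b\ge(j-1)b$. Then
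\[
\psi(d)\ge\psi(d-b)\,\psi(b)\ge\psi(d-b)\bigl(\psi(d-b)/13\bigr)^{2/j}.
\]
Thus $\psi(d-b)\le13^{2/(j+2)}\psi(d)^{j/(j+2)}\le4\,\psi(d)^{1-2\gamma}$.
\end{proof}

\subsection{Quantifying the Error Due to Learning}

Let $\Psi(H):=[\varphi(H)]$ if $\rho(H)\le\rho_0$, and $\Psi(H):=1/2$ otherwise. The last two lines of Algorithm~\ref{alg} approximate $\Psi(G)$.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass} hold and let $c$ be sufficiently small. If $G$ satisfies \eqref{eq:close}, then $|\log\Psi(G)-\log[p_d]|\le\eps/2$.
\end{theorem}

\begin{proof}
We interpolate along $H_s=(1-s)F+sG$, for $0\le s\le1$.

\textit{Step 1: Monotone test functions.} Let $H=H_s$. Let $g$ be nondecreasing on the integers in $[-a,b]$, with $g(b)-g(-a)\le r$. Suppose that under $H$ the variable $Y=g(X)$ has mean $\mu$ and standard deviation at most $v$, where $v>0$. We claim that
\begin{equation}\label{eq:lin}
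|E_G[g]-E_F[g]|\le e\Bigl(\kappa\,E_H|Y-\mu|+2\eta v\bigl(1+\log^+(r/v)\bigr)+\eta^2r\Bigr).
\end{equation}
Since $\bar H(x)$ lies between $\bar F(x)$ and $\bar G(x)$, summation by parts and \eqref{eq:F2} bound the left side by
\[
e\sum_{x=-a+1}^{b}\bigl(g(x)-g(x-1)\bigr)\,\omega(\bar H(x))=e\int_{g(-a)}^{g(b)}\omega\bigl(P_H(Y\ge y)\bigr)\,dy .
\]
Let $m(y)=\min\{P_H(Y\ge y),P_H(Y<y)\}$. The integrand is at most $\kappa m+\eta\sqrt m+\eta^2$. Splitting the integral at $\mu$ gives $\int m\le E_H|Y-\mu|$. Chebyshev's inequality gives $\sqrt{m(y)}\le\min\{1,v/|y-\mu|\}$, and integrating this proves \eqref{eq:lin}.

\textit{Step 2: Negative drift.} We show that, for $H=H_s$,
\begin{equation}\label{eq:drift}
\psi_H(d)\le3/4\ \Longrightarrow\ \rho(H)\le1-\frac1{40N}<\rho_0 .
\end{equation}
Assume $\psi_H(d)\le3/4$. We first check that $E_H[e^{2\lambda X}]\le1$. If this fails, $H$ is not the point mass at $0$. It must then have negative mean, since otherwise $\psi_H(d)=1$. Hence $E_H[e^{\theta X}]=1$ for some $\theta\in(0,2\lambda)$. Under the law tilted by $e^{\theta x}$, the walk has positive drift and first passes $d$ at a height below $d+b$. So $\psi_H(d)\ge e^{-\theta(d+b)}\ge e^{-1/4}>3/4$, a contradiction.

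Let $\delta=-E_H[X]$. Since $e^y\ge1+y+0.45y^2$ for $|y|\le1/4$, the bound $E_H[e^{2\lambda X}]\le1$ gives
\[
E_H[X^2]\le9D\delta .
\]
Suppose that $\delta<\Delta/2$. Apply \eqref{eq:lin} with $g(x)=x$, $r=D=N\Delta$ and $v=3\Delta\sqrt N$. As $\eta\le\kappa$, for small $c$ we get
\[
|E_G[X]-E_F[X]|=O(\kappa\sqrt N\Lambda+\kappa^2N)\,\Delta\le\Delta/2 .
\]
Since $E_F[X]\le-\Delta$, this contradicts $\delta<\Delta/2$. So $\delta\ge\Delta/2$. Using $e^y\le1+y+0.53y^2$ for $|y|\le1/8$, we conclude that
\[
\rho(H)\le1-\lambda\delta+0.53\cdot9D\delta\lambda^2\le1-0.4\lambda\delta\le1-\frac1{40N}.
\]

\textit{Step 3: Truncation.} Let $I=\{s\in[0,1]:\rho(H_s)\le\rho_0\}$. Since $\rho(H_s)$ is affine in $s$, this is a closed interval, possibly empty. For $s\in I$, the maximal inequality for the supermartingale $(e^{\lambda V_t})_{t\ge T}$ gives
\begin{equation}\label{eq:trunc}
0\le\psi_{H_s}(d)-\varphi(H_s)\le\rho_0^T\le e^{-2\Lambda}\le\eps p/16 .
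\end{equation}

\textit{Step 4: The derivative along the interpolation.} Fix $s\in I$, put $H=H_s$ and $\varphi=\varphi(H)$, and suppose that $p\le\varphi\le1/2$. Let $\mathcal E=\{\max_{t\le T}V_t\ge d\}$ and
\[
\Gamma(x):=\sum_{t=1}^TP_H(\mathcal E\text{ occurs when $X_t$ is replaced by }x).
\]
The function $\Gamma$ is nonnegative and nondecreasing, and $E_H[\Gamma]=T\varphi$. By the product rule,
\[
\frac{d}{ds}\varphi(H_s)=E_G[\Gamma]-E_F[\Gamma].
\]
If $\mathcal E$ occurs, the walk with any one step deleted still reaches $d-b$. Also $\psi_H(d)\le2\varphi$ by \eqref{eq:trunc}. Theorem~\ref{thm:ratio} therefore gives
\[
\Gamma\le T\psi_H(d-b)\le4T(2\varphi)^{1-2\gamma}\le8T\varphi/q .
\]

Let $h=\Gamma/(T\varphi)$, so that $h\le8/q$. The law of $(X_1,\dots,X_T)$ given $\mathcal E$ has relative entropy $\log(1/\varphi)\le L$ with respect to $H^{\otimes T}$. The average of its $T$ marginals has density $h$ with respect to $H$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By convexity, it follows that
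\[
E_H[h\log h]\le L/T .
\]
Pinsker's inequality gives $E_H|h-1|\le\sqrt{2L/T}$. The inequality $y\log y-y+1\ge(y-1)^2/(2\max\{y,1\})$ gives $E_H[(h-1)^2]\le16L/(qT)$. We may thus apply \eqref{eq:lin} to $\Gamma$ with $r=8T\varphi/q$ and $v=4\varphi\sqrt{LT/q}$. Here $\log^+(r/v)=O(\Lambda)$, and the powers of $q$ cancel because $\eta=\kappa\sqrt q$. For small $c$ we obtain
\[
\Bigl|\frac{d}{ds}\log\varphi(H_s)\Bigr|=O\bigl(\kappa\sqrt{LT}\,\Lambda+\kappa^2T\bigr)=O(c\,\eps)\le\eps/4 .
\]

\textit{Step 5: Conclusion.} The function $\varphi(H_s)$ is a polynomial in $s$. By Step 4, $\log\Psi(H_s)$ is $(\eps/4)$-Lipschitz on $I$. If $\rho(H_s)\ge\rho_0$, then $\psi_{H_s}(d)>3/4$ by \eqref{eq:drift}. In that case $\Psi(H_s)=1/2$, either by definition or by \eqref{eq:trunc}. So $\Psi(H_s)$ is continuous on $[0,1]$ and constant outside $I$, which gives $|\log\Psi(G)-\log\Psi(F)|\le\eps/4$.

If $0\in I$, then $|\log\Psi(F)-\log[p_d]|\le\eps/16$ by \eqref{eq:trunc}. If $0\notin I$, then $\Psi(F)=[p_d]=1/2$.
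\end{proof}

\subsection{Certifying a Tail Bound: Main Result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $p,\eps\in(0,1/4]$ and $\alpha\in(0,1/2)$, and let $N$ and $\gamma$ be as in \eqref{eq:gamma}. Algorithm~\ref{alg} has three implementations, each of which achieves \eqref{eq:goal} with probability at least $1-\alpha$.
\begin{enumerate}
\item \textit{Qubit and circuit complexity.} The first uses
\[
O\Bigl(Q_0+w+\log\frac N{\eps p}\Bigr)\ \text{qubits}\qquad\text{and}\qquad\tO\Bigl(\frac{N\,p^{-\gamma}}{\eps^2}\Bigr)\,C_0\ \text{gates},
\]
together with $\tO(N^2/\eps^2)$ classical operations.
\item \textit{Quantum query complexity.} The second uses $\tO(\sqrt N\,p^{-\gamma}/\eps)$ queries.
\item \textit{Classical sample complexity.} The third is classical and uses $\tO(Np^{-2\gamma}/\eps^2)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first implementation, answer each request by Lemma~\ref{lem:tails}(1) with $\delta=\alpha/(2K+2)$, reusing the same qubits. In the other two, obtain all estimates in advance from Lemma~\ref{lem:tails}(2) or (3) with $\delta=\alpha/2$. In each case, all requested estimates are accurate with probability at least $1-\alpha/2$.

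On that event, Lemma~\ref{lem:bisect} and Theorem~\ref{thm:stable} give $|\log\Psi(G)-\log[p_d]|\le\eps/2$. Lemma~\ref{lem:dp} contributes a further error of at most $\eps/2$ and a failure probability of at most $\alpha/2$. The resource bounds follow from $\eta^{-1}=\tO(\sqrt N\,p^{-\gamma}/\eps)$ and \eqref{eq:K}.
\end{proof}

We next specialize to the setting of \cite[Theorem 3]{Srikant}.

\begin{corollary}\label{cor:cert}
Let Assumption~\ref{ass} hold and let $k\ge1$. Put $\et=10^{-k-2}$, $\beta=2\Delta^2/(a+b)^2$ and $M=\lceil\beta^{-1}\log(4/(\beta\et))\rceil$. With probability at least $1-\alpha$, one can distinguish $p_d\le10^{-k}-\et$ from $p_d\ge10^{-k}+\et$ using
\[
O(Q_0+w+\log M+k)\ \text{qubits},\qquad \tO(M\,10^{\gamma k})\,C_0\ \text{gates},
\]
and $\tO(M^2)$ classical operations.
\end{corollary}

\begin{proof}
Take $p=10^{-k}/2$ and $\eps=1/200$. Hoeffding's lemma gives $E_F[e^{\theta X}]\le1$ for $\theta=8\Delta/(a+b)^2$, so $p_d\le e^{-\theta d}$. If $\theta d\ge L$, then $p_d\le p$ and no query is needed. Otherwise
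\[
N\le\frac{a+b}{\Delta}+\frac{(a+b)^2L}{8\Delta^2}=O(M),
\]
and we compare the output of Theorem~\ref{thm:main}(1) with $10^{-k}$.
\end{proof}

\begin{remark}
The corresponding bounds in \cite{Srikant}, which suppress the cost of the samplers, are $O(M+k)$ qubits and $\tO(M^2\,10^k)$ gates. The factor $M$ in the qubit count there pays for storing the history of a cycle. Our circuits hold only one increment at a time.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}(2) also gives additive guarantees. For any $\et\le1/4$, it estimates $\min\{p_d,1/2\}$ within $\et$ using $\tO(\sqrt N\max\{p_d,\et\}^{1-\gamma}/\et)$ queries, with probability at least $1-2\alpha$. First run it with $p=\et/2$ and $\eps=1/4$, obtaining $p'$. Then run it with $p=\max\{p',\et\}/2$ and $\eps=\et/(8p')$. If the first run succeeds, both runs have the same target $[p_d]\le e^{1/4}p'$. The second run then errs by at most $\et/2$, and the lower cutoff adds at most $\et/2$.
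\end{remark}

\section{Lower Bounds for Black-Box Samplers}\label{sec:lower}

We now show that the two query bounds in Theorem~\ref{thm:main} are tight up to the factors hidden in $\tO$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\[
p\le10^{-8},\qquad\eps\le1/4,\qquad b\le a,\qquad\Delta\le c_0b,\qquad d\Delta\le c_0abL .
\]
If $d>b$, suppose also that $\lfloor d/b\rfloor$ divides $d-b$. Let the seed length be sufficiently large, and consider an algorithm that achieves \eqref{eq:goal} with probability at least $2/3$ for all samplers satisfying Assumption~\ref{ass}. Its worst-case number of queries is
\[
\Omega\Bigl(\sqrt{\frac NL}\;\frac{p^{-\gamma}}{\eps}\Bigr)\ \text{if it is quantum},\qquad
\Omega\Bigl(\frac NL\;\frac{p^{-2\gamma}}{\eps^2}\Bigr)\ \text{if it is classical}.
\]
The same bounds with $\eps=1/4$ hold for distinguishing $p_d\le p$ from $p_d\ge2p$.
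\end{theorem}

\begin{proof}
\textit{Step 1: Reduction to counting.} We will construct queues indexed by $u\in[u_0,u_1]$, all with slack greater than $\Delta$. They differ only in that one sampler returns a particular positive value, in place of $0$, on a fraction $u$ of its seeds. These seeds lie in a fixed set that contains a fraction at least $\max\{1/2,2u_1\}$ of all seeds. We will have $p_d<p$ at one endpoint, $p_d>2p$ at the other, and
\begin{equation}\label{eq:length}
(\sqrt{u_1}-\sqrt{u_0})^2=O(Lq/N).
\end{equation}

Given such a family, divide $[\sqrt{u_0},\sqrt{u_1}]$ into $\lfloor1/(4\eps)\rfloor$ equal parts. The total change of $\log[p_d]$ exceeds $\log2$. So it changes by more than $2\eps$ between two adjacent parameters $u<u'$, and
\[
\chi:=\sqrt{u'}-\sqrt u=O(\eps\sqrt{Lq/N}).
\]
An algorithm achieving \eqref{eq:goal} distinguishes $u$ from $u'$. For the last claim of the theorem, take $u=u_0$ and $u'=u_1$.

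Near a law with negative drift, $p_d$ is a uniform limit of finite-horizon probabilities, so it is continuous in the law. For long seeds we may therefore round all probabilities to multiples of $2^{-\ell}$ and keep the strict inequalities above.

By \cite[Corollary 1.2]{NW}, distinguishing $n$-bit strings of weight $t$ from those of weight $t'$, where $t<t'\le n/2$, takes
\[
\Omega\Bigl(\sqrt{\frac{n}{t'-t}}+\frac{\sqrt{t(n-t)}}{t'-t}\Bigr)=\Omega\Bigl(\frac{\sqrt n}{\sqrt{t'}-\sqrt t}\Bigr)
\]
quantum queries. In our setting this is $\Omega(1/\chi)$. A classical algorithm that queries a randomly permuted string sees samples drawn without replacement. As $\ell\to\infty$, these converge to independent Bernoulli samples. The two Bernoulli laws have squared Hellinger distance $O(\chi^2)$, so $\Omega(1/\chi^2)$ queries are needed. It remains to construct the family.

\textit{Step 2: A solvable queue.} Let $g,h$ be positive integers. Let $S=g$ with probability $\pi_S$ and $A=hg$ with probability $\pi_A$, and let each be $0$ otherwise. Suppose $\pi_A>0$ and $z\in(0,1)$ satisfies
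\begin{equation}\label{eq:root}
\bigl(1+\pi_S(z^{-1}-1)\bigr)\bigl(1-\pi_A(1-z^h)\bigr)=1 .
\end{equation}
Then $z^{-V_t/g}$ is a martingale and the walk has negative drift. The walk moves up through the multiples of $g$ without skipping any. Optional stopping gives
\begin{equation}\label{eq:geom}
\psi(y)=z^{\lceil y/g\rceil}\qquad(y\ge0).
\end{equation}
Below we always take $g\le b$ and $h=\lfloor a/g\rfloor$, so that $a/2<hg\le a$.

\textit{Step 3: The case $q\le10^{-4}$.} Put $\pi_A=8\Delta/a$, which is at most $1/2$ for small $c_0$. We first choose $g$ and $\pi_S$ so that
\begin{equation}\label{eq:base}
\pi_S\le\pi_A/4,\qquad\psi(d)\le p/2,\qquad\psi(d-b)\ge p/(20q).
\end{equation}
If $d\le b$, then $q=p$, and $g=b$, $\pi_S=0$ will do.

If $d>b$, put $j=\lfloor d/b\rfloor$, $g=(d-b)/j<b$ and $i=\lceil b/g\rceil$. For $j\ge2$ we have $g\ge b/2$, so $i=2$. For all $j\ge1$ it follows that $\lceil d/g\rceil=i+j$ and $2\gamma=i/(i+j)$. Let $z_0=(p/2)^{1/(i+j)}$ and $z=\min\{z_0,1/10\}$, and define $\pi_S$ by \eqref{eq:root}. Then
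\[
\pi_S\le\frac z{1-z}\cdot\frac{\pi_A}{1-\pi_A}\le\frac{\pi_A}4,\qquad\psi(d)=z^{i+j}\le\frac p2,\qquad z_0^j\ge\frac p{2q}.
\]
If $j\ge2$, then $z_0\le\sqrt q<1/10$, so $z=z_0$. If $j=1$, then $z\ge z_0/10$. Either way $\psi(d-b)=z^j\ge p/(20q)$, which proves \eqref{eq:base}.

Now move probability $u$ from $S=0$ to $S=b$, where $u_0=0$ and $u_1=200\,q\,\pi_A\le\pi_A/50$. The slack is at least
\[
\pi_Ahg-\pi_Ag/4-\pi_Ab/50\ge0.7\,\pi_Ahg>\Delta .
\]
At $u=u_1$, consider the first step at which $S=b$ or $A\ne0$. All earlier increments are nonnegative, so the walk reaches $b$ if this step has $S=b$ and $A=0$. Hence
\[
\psi(b)\ge\frac{u_1(1-\pi_A)}{u_1+\pi_A}\ge98\,q .
\]
Increasing $u$ cannot decrease $\psi(d-b)$. So \eqref{eq:nwu} and \eqref{eq:base} give $p_d\ge4.9\,p$ at $u_1$, while $p_d\le p/2$ at $u_0$.

Finally, $q\le10^{-4}$ implies $\gamma L\ge1$. Since $\gamma\le b/d$ when $d\ge2b$, we have $d\le Lb$ in all cases. Thus $N\le(L+2)a/\Delta$, and $u_1=1600\,q\Delta/a$ satisfies \eqref{eq:length}.

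\textit{Step 4: The case $q>10^{-4}$.} Since $p\le10^{-8}$, we now have $\gamma<1/4$ and so $d\ge3b$. Put $m=\lceil d/b\rceil$. As $\gamma L\le\log100$, we have $L/m=O(1)$. Take $g=b$ and $\pi_S=C\Delta m/(aL)$, where $C$ is a large absolute constant. Then $\pi_S\le2Cc_0\le1/2$, provided $c_0$ is chosen small after $C$.

Let $z=e^{-\zeta}$, where $\zeta$ runs over the interval on which $p/2\le z^m\le3p$. This interval has length $(\log6)/m$, and $\zeta\asymp L/m$ on it. Here $\asymp$ means equality up to absolute constant factors that do not depend on $C$. Solving \eqref{eq:root} for $u:=\pi_A$ gives
\[
u=\frac{\pi_S}{B},\qquad B:=\bigl(z+\pi_S(1-z)\bigr)\sum_{k=0}^{h-1}z^k\asymp J:=\min\{h,m/L\}.
\]
Since $J=\Omega(1)$, we have $u=O(\pi_S)\le1/2$ for small $c_0$. By \eqref{eq:geom}, $p_d=z^m$ runs from $3p$ to $p/2$.

The slack is $b\,\pi_S(h-B)/B$. Using $z+\pi_S(1-z)\le(1+z)/2$, we find
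\[
h-B\ge\frac12\sum_{k=1}^h(1-z^k)\asymp h\min\{1,h\zeta\}\asymp h\zeta J .
\]
So the slack is $\Omega(b\,\pi_Sh\zeta)=\Omega(C\Delta)$, which exceeds $\Delta$ for large $C$.

To check \eqref{eq:length}, differentiate:
\[
0<\frac{d\log u}{d\zeta}=\frac{z(1-\pi_S)}{z+\pi_S(1-z)}+\frac{\sum_{k<h}kz^k}{\sum_{k<h}z^k}\le1+\min\{h,1/\zeta\}=O(J).
\]
With $C$ now fixed, this gives
\[
(\sqrt{u_1}-\sqrt{u_0})^2=O\Bigl(\frac{\pi_SJ}{m^2}\Bigr)=O\Bigl(\frac{\Delta J}{aLm}\Bigr).
\]
Since $J\le a/b$ and $J\le m$, the right side is $O(\Delta/(L\max\{d,a\}))=O(1/(LN))$. This implies \eqref{eq:length}, because $q>10^{-4}$.
\end{proof}

\begin{remark}
The divisibility condition can always be met by dividing the time unit by $\lfloor d/b\rfloor$. This changes neither $N$, nor $\gamma$, nor the other hypotheses. When $a=b$, the condition $d\Delta\le c_0abL$ is necessary up to its constant, since the proof of Corollary~\ref{cor:cert} shows that no query is needed once $d\Delta\ge abL/2$. For fixed $a,b,d,\Delta$ it holds for all small $p$. Under the remaining hypotheses, certification as $p\to0$ therefore takes $p^{-\gamma+o(1)}$ quantum queries and $p^{-2\gamma+o(1)}$ classical queries.
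\end{remark}

\section{Conclusions}\label{sec:conc}

For a $GI/GI/1$ queue with bounded inputs, the cost of certifying a tail bound is governed by the rarest input that can affect the tail. In the worst case that input has probability of order $p^{2\gamma}$, for fixed $a,b,d,\Delta$. In the range of Theorem~\ref{thm:lower}, the quantum query complexity is $\sqrt N\,p^{-\gamma}/\eps$ and the classical complexity is its square, both up to logarithmic factors.

We do not know whether a single circuit can attain the optimal query count with logarithmically many qubits. Our low-memory implementation makes $\tO(\sqrt N/\eps)$ times as many queries. We have also not treated unbounded service times, or the MaxWeight and JSQ models of \cite{Srikant}. For those models one would need a replacement for Theorem~\ref{thm:ratio} and for the monotonicity used in Theorem~\ref{thm:stable}.

\appendix

\section{Estimating All Tails of the Increment at Once}\label{app:batch}

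\begin{proof}[Proof of Lemma~\ref{lem:tails}(2)]
Consider the dyadic subintervals of $\{-a,\dots,-a+2^w-1\}$. There are fewer than $2^{w+1}$ of them, and each point lies in $w+1$ of them. Each final segment of this set is a disjoint union of at most $w+1$ of them.

We work in rounds $r=0,\dots,R$, where $R=\lceil\log_2(1/\eta)\rceil$. Round $r$ starts with a point $x_r$ such that $\bar F(x_r)\le4^{-r}$, and $x_0=-a$. Let $Z$ be the vector with one coordinate $1\{X\in\mathcal J,\ X\ge x_r\}$ for each dyadic interval $\mathcal J$. Its covariance matrix has trace at most $(w+1)4^{-r}$. Apply Theorem~\ref{thm:tools}(2) with failure probability $\delta'=\delta/(2R+2)$ and
\[
t=\bigl\lceil100\,(w+1)^{3/2}\,\eta^{-1}\log(2^{w+1}/\delta')\bigr\rceil .
\]
Adding coordinates gives estimates of $\bar F(x)$ for all $x\ge x_r$, each with error at most $\eta2^{-r}/100$. At $x=b+1$ we use the exact value $0$.

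For $r<R$, this error is at most $4^{-r}/100$. Let $x_{r+1}$ be the least $x\ge x_r$ whose estimate is at most $4^{-r}/8$. Then $\bar F(x_{r+1})\le4^{-r-1}$, as the next round requires. We keep the estimates for $x_r\le x<x_{r+1}$, and at these points $\bar F(x)\ge4^{-r}/9$. In round $R$ we keep all remaining estimates, whose errors are at most $\eta^2/100$. Every $u=\bar F(x)$ is now estimated within $0.03\,\eta\sqrt{u+\eta^2}$.

The same procedure applied to $-X$ estimates every such $u$ within $0.03\,\eta\sqrt{1-u+\eta^2}$. Use the first estimate when it is at most $1/2$, and the second otherwise. In the first case $u\le2/3$, so $u\le2u_*$. In the second case $1-u\le2/3$, so $1-u\le2u_*$. Since $0.03\sqrt2<1/10$, the chosen estimate is accurate after projection onto $[0,1]$. There are $2R+2=O(\Lambda)$ rounds in all, which gives the stated cost and failure probability.
\end{proof}

\section{Computing the Tail for the Learned Distribution}\label{app:dp}

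\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Define a Markov operator $\mathcal P$ by $\mathcal Ph(y)=E_G[h(y-X)]$ for $y\ge1$ and $\mathcal Ph(y)=h(y)$ for $y\le0$. Let $h_0(y)=1\{y\le0\}$ and $h_{t+1}=\mathcal Ph_t$. Then $\varphi:=\varphi(G)=h_T(d)$.

Set $\xi=\eps/(32\sqrt T)$ and $v_0=\eps^2p/(1024T)$. Consider the grid of values $(1+\xi)^{-k}$, $0\le k\le K'$, which ends at the first value not exceeding $v_0$. Thus $K'=\tO(\sqrt T/\eps)$.

For each $t$, draw an independent uniform variable $U_t\in[0,1)$ and define a rounding map $R_t$ on $[0,1]$ as follows. It fixes grid values and sends values below the grid to $0$. A value $v$ between adjacent grid values $v_-<v_+$ goes to $v_+$ if $U_t<(v-v_-)/(v_+-v_-)$, and to $v_-$ otherwise. The map $R_t$ is nondecreasing. On the range of the grid it is unbiased and moves $v$ by at most $\xi v$. Hence, for all $v,v'\in[0,1]$,
\[
E[R_t(v)]\ge v-v_0,\qquad E[R_t(v)R_t(v')]\le(1+\xi^2)\,vv' .
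\]

Let $\hat h_0=h_0$ and $\hat h_{t+1}=R_t\circ\mathcal P\hat h_t$. By induction on $t$,
\[
E[\hat h_t(y)]\ge h_t(y)-tv_0,\qquad E[\hat h_t(y)\hat h_t(y')]\le(1+\xi^2)^t\,h_t(y)h_t(y') .
\]
It follows that
\[
E\bigl[(\hat h_T(d)-\varphi)^2\bigr]\le\bigl((1+\xi^2)^T-1\bigr)\varphi^2+2\varphi Tv_0\le\frac{\eps^2}{256}\max\{\varphi,p\}^2 .
\]
So $|\hat h_T(d)-\varphi|\le(\eps/8)\max\{\varphi,p\}\le(\eps/4)[\varphi]$ with probability at least $3/4$. The median $\hat\varphi$ of $O(\log(1/\alpha))$ independent runs satisfies the same bound with probability at least $1-\alpha/2$. Since $[\,\cdot\,]$ is $1$-Lipschitz, this implies $|\log[\hat\varphi]-\log[\varphi]|\le\eps/2$.

Each $\hat h_t$ is a nonincreasing step function with at most $K'+1$ jumps. We compute $\mathcal P\hat h_t$ by sorting the jumps of at most $K+1$ shifted copies of it. The total cost is $\tO(TKK')=\tO(N^2/\eps^2)$.
\end{proof}

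\end{document}
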